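# The Price of Being Minimax for All Bregman Divergences at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Bregman loss the Bayes estimator is the conditional mean, whichever divergence is used. The least favorable prior, and with it the minimax estimator, does depend on the divergence. This paper determines how close one estimator can come to being minimax for all Bregman divergences. For every model with a compact parameter set in $\mathbb R^n$ and $N$ possible observations, some estimator has maximum risk at most $1+\sqrt{n(n+1)N}$ times the minimax risk under each divergence. This factor is asymptotically exact, including its constant. If the estimator must be a conditional mean or a limit of conditional means, the best factor lies between $nN$ and $nN+1$ for $n\ge2$, and is $N/\ln4+O(1)$ for $n=1$. Consequently, in some models the estimators that best accommodate all Bregman divergences are inadmissible under every one of them.

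## 1 INTRODUCTION

Suppose that a parameter $x\in\Omega\subset\mathbb R^n$ is to be recovered from an observation $Y\in\mathcal Y$ with distribution $P(\cdot|x)$, and that errors are measured by the Bregman divergence $\ell_\phi$ of a convex function $\phi$. The risk of an estimator $f:\mathcal Y\to\mathbb R^n$ and the minimax risk are

$$r_\phi(x,f):=\sum_yP(y|x)\,\ell_\phi(x,f(y)),\qquad V_\phi:=\inf_f\sup_{x\in\Omega}r_\phi(x,f).$$

The usual way to attain $V_\phi$ is to find a least favorable prior and take its conditional mean. For finite $\mathcal Y$, Dytso, Goldenbaum, Poor and Shamai (2022) reduce the search for this prior to a finite-dimensional problem. Their reduction treats all Bregman divergences alike, because the Bayes estimator does not depend on $\phi$.

The resulting prior does depend on $\phi$. A Bayesian can therefore publish one estimate for all users with Bregman losses, while a minimax statistician apparently needs one per user. We ask how much is lost by publishing only one, and whether the best single estimator can still be obtained from a prior.

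Section 2 formalizes these questions and Section 3 answers them. Section 4 proves the main theorem. Section 5 treats the binomial model, where only a constant factor is lost. The propositions are proved in the supplementary material.

### 1.1 Notational Remarks

Measures are finite and nonnegative. We write $|\mu|$ for the total mass of $\mu$, $\mu_x$ for its mass at $x$, and $\delta_x$ for a Dirac measure. A prior on a finite set is *positive* if it charges every point. The convex hull is denoted by $\operatorname{conv}$, and $t_+:=\max(t,0)$.

### 1.2 Past Work

The optimality of the conditional mean under all Bregman divergences is studied by Banerjee, Guo and Wang (2005). Hwang (1985) considers domination under a whole class of losses. Ehm et al. (2016) represent scalar Bregman losses as mixtures of hinge-type losses, versions of which serve as tests in our lower bounds. Painsky and Wornell (2020) bound classes of Bregman divergences by multiples of the Kullback–Leibler divergence. These works do not compare one estimator with the minimax risk of each loss.

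The closest question arises in online forecasting, under the name U-calibration (Kleinberg et al., 2023). Frongillo et al. (2026) give one forecaster whose regret over $T$ rounds with $K$ labels is within a factor $O(K\log T)$ of the minimax regret for every proper loss. Their analysis rests on loss-uniform estimates for Dirichlet and multinomial laws. We know of no earlier bound on the corresponding factor for general statistical models.

Two other subjects have shaped our proofs. In oblivious routing one solution must compete with the optimum for every demand, and square-root ratios occur there too (Azar et al., 2003; Hajiaghayi et al., 2007). Our lower bound shares with that of Azar et al. the idea of making every pair of points divide a load. Our upper bound uses the equalization of leverage scores from optimal design (Kiefer and Wolfowitz, 1960), together with a nonnegative kernel familiar from John's theorem (see Ball, 1997).

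## 2 PRELIMINARIES AND PROBLEM STATEMENT

### 2.1 Bregman Divergence and Bayesian Risk

Let $\Phi$ be the class of continuously differentiable, strictly convex functions on $\mathbb R^n$. For $\phi\in\Phi$ put

$$\ell_\phi(x,a):=\phi(x)-\phi(a)-\langle x-a,\nabla\phi(a)\rangle .$$

The Bayesian risk of a measure $\mu$ on $\Omega$ is

$$R_\phi(\mu):=\sum_yJ_y(\mu),\qquad J_y(\mu):=\inf_a\int P(y|x)\ell_\phi(x,a)\,d\mu(x).$$

Each $J_y$ is nondecreasing in $\mu$, and $R_\phi(\mu)\le|\mu|V_\phi$.

### 2.2 Conditional Expectation

If $\int P(y|x)(x-a)\,d\mu=0$, then for every affine $L\le\phi$,

$$J_y(\mu)=\int P(y|x)\ell_\phi(x,a)\,d\mu\le\int P(y|x)(\phi-L)(x)\,d\mu. \tag{1}$$

Indeed, the two integrals differ by $(\phi-L)(a)\int P(y|x)\,d\mu$, and every $\ell_\phi(\cdot,a')$ has the form $\phi-L$. Thus the conditional mean $f_\pi(y):=\mathbb E_\pi[X|Y=y]$ is Bayes for every $\phi$.

**Definition 1.** Let $\mathcal C$ be the closure of the set of estimators $f_\pi$, where $\pi$ ranges over the priors under which every output has positive probability.

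### 2.3 Problem Statement

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is compact, $|\mathcal Y|\le N$, and each function $P(y|\cdot)$ is measurable and not identically zero.

**Definition 2.** The *price* of an estimator $f$ is

$$\gamma(f):=\inf\{\gamma\ge0:\ r_\phi(x,f)\le\gamma V_\phi\ \text{ for all }x\in\Omega,\ \phi\in\Phi\}.$$

We study

$$\Gamma(n,N):=\sup\ \inf_f\gamma(f),\qquad \Gamma_{\mathcal C}(n,N):=\sup\ \inf_{f\in\mathcal C}\gamma(f),$$

where the suprema run over all models satisfying Assumption 1. Both quantities are nondecreasing in $N$.

## 3 MAIN RESULT

**Theorem 1.** *(Price of Simultaneous Minimaxity)*

- *For all $n,N\ge1$ we have $\Gamma(n,N)\le1+\sqrt{n(n+1)N}$, and for every fixed $n$,*
$$\lim_{N\to\infty}\frac{\Gamma(n,N)}{\sqrt{n(n+1)N}}=1.$$
- *For all $n,N\ge1$ we have $\Gamma_{\mathcal C}(n,N)\le nN+1$. If $n\ge2$, then also $\Gamma_{\mathcal C}(n,N)\ge nN$.*

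Passing through a prior therefore costs a further factor of order $\sqrt N$. This has a consequence for admissibility.

**Corollary 1.** *Let $n\ge2$ and $\gamma<nN$. There is a model with finite $\Omega$ and $N$ outputs in which every estimator of price at most $\gamma$ is inadmissible under every $\phi\in\Phi$.*

For $n\ge2$ and $N\ge3$ we have $1+\sqrt{n(n+1)N}<nN$, so the corollary covers all estimators of least price in a suitable model.

For conditional means of a scalar parameter, the constant is different.

**Proposition 1.** *For all $N\ge1$,*
$$\frac{N-1}{\ln4}\le\Gamma_{\mathcal C}(1,N)\le\frac N{\ln4}+5.$$

The order $n\sqrt N$ also persists when $n$ grows with $N$, and randomization does not improve it.

**Proposition 2.** *For $n\ge1$ and $N\ge3$, there is a model in which every estimator, even a randomized one, has price at least $n\lfloor\sqrt{N-2}\rfloor/25$.*

**Remark 1.** The proofs of the upper bounds use $\phi$ only near $\operatorname{conv}\Omega$. They therefore also cover, for example, the generalized I-divergence on compact subsets of the open orthant.

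## 4 PROOF OF THE MAIN THEOREM

### 4.1 Preliminaries

#### 4.1.1 Minimax Theorem

The first lemma is a form of the classical minimax and complete class theorems (Wald, 1950).

**Lemma 1.** *Let $\Omega$ be finite, and suppose that $R_\phi(\pi)\le\sum_x\pi_xb(x)$ for all priors $\pi$. Then some $g\in\mathcal C$ satisfies $r_\phi(\cdot,g)\le b$. In particular, $V_\phi=\sup_\pi R_\phi(\pi)$.*

*Proof.* At a positive prior, differentiating $R_\phi(\pi)=\mathbb E[\phi(X)]-\mathbb E[\phi(f_\pi(Y))]$ gives $\partial R_\phi/\partial\pi_x=r_\phi(x,f_\pi)$. Let $\pi$ maximize $R_\phi(\pi)-\sum_x\pi_xb(x)+\epsilon\sum_x\ln\pi_x$ over positive priors. The Lagrange conditions give

$$r_\phi(x,f_\pi)-b(x)+\epsilon/\pi_x=R_\phi(\pi)-\sum_{x'}\pi_{x'}b(x')+\epsilon|\Omega|\le\epsilon|\Omega|.$$

Take a limit point of $f_\pi$ as $\epsilon\to0$. ∎

#### 4.1.2 Balancing Measures

Given an estimator $f$, put $u_y(x):=P(y|x)(x-f(y))$. A measure $\nu$ *balances $x$ at $y$* if $u_y(x)+\int u_y\,d\nu=0$. This condition does not involve $\phi$.

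**Lemma 2.** *If for every $y$ some measure $\nu_y\le\mu$ balances $x$ at $y$, then $r_\phi(x,f)\le(1+|\mu|)V_\phi$ for all $\phi\in\Phi$.*

*Proof.* By (1), $P(y|x)\ell_\phi(x,f(y))\le J_y(\delta_x+\nu_y)\le J_y(\delta_x+\mu)$. Sum over $y$. ∎

#### 4.1.3 A Fixed Point

**Lemma 3.** *Let $\Omega$ be finite and let $A$ be a nonempty compact convex subset of a Euclidean space. For positive priors $\lambda$ and $a\in A$, let $\Theta(\lambda,a)\in A$ and $G_x(\lambda,a)\ge-b$ be continuous, where $b\ge0$ is a constant. Suppose that $\sum_x\lambda_xG_x\le0$. Then for every $\epsilon>0$ there is a pair $(\lambda,a)$ with $\Theta(\lambda,a)=a$ and $\max_xG_x(\lambda,a)\le\epsilon$.*

*Proof.* Set $\lambda'_x=(\lambda_x(G_x+b)+\epsilon/|\Omega|)/Z$, where the normalizing constant satisfies $Z\le b+\epsilon$. All masses of $\lambda'$ are at least $\epsilon/(|\Omega|(b+\epsilon))$. Restrict to priors with this property and apply Brouwer's theorem to $(\lambda,a)\mapsto(\lambda',\Theta)$. At a fixed point, $G_x+b<Z\le b+\epsilon$. ∎

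#### 4.1.4 Polyhedral Losses

Let $\Omega$ be finite, and let $\psi=\max_kL_k$ be a maximum of finitely many affine *pieces*. Put $\ell_\psi(x,a):=(\psi-L_k)(x)$ if $L_k$ is the only maximal piece at $a$, and $\ell_\psi(x,a):=0$ if there is a tie. Let $r_\psi$ be the corresponding risk, and define

$$U_\psi(\pi):=\sum_y\min_k\sum_x\pi_xP(y|x)(\psi-L_k)(x).$$

An output $y$ contributes zero to $U_\psi$ if one piece is maximal throughout the support of $P(y|\cdot)$.

**Lemma 4.** *Let $f$ be a possibly randomized estimator of finite price. For any finitely many such functions $\psi_t$ and every $x\in\Omega$,*
$$\sum_tr_{\psi_t}(x,f)\le\gamma(f)\max_\pi\sum_tU_{\psi_t}(\pi).$$

*Proof.* The function $\psi^\eta:=\eta\ln\sum_ke^{L_k/\eta}+\eta\|\cdot\|^2$ belongs to $\Phi$, majorizes $\psi$, and tends to $\psi$ as $\eta\to0$. Its gradient tends to $\nabla L_k$ wherever $L_k$ is the only maximal piece. Hence $\liminf_{\eta\to0}\ell_{\psi^\eta}\ge\ell_\psi$. By (1), $R_{\psi^\eta}(\pi)\le U_\psi(\pi)+O(\eta)$ uniformly in $\pi$.

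Apply Definition 2 and Lemma 1 to $\phi=\sum_t\psi_t^\eta$, noting that $R_\phi$ is additive in $\phi$. Then let $\eta\to0$, using Fatou's lemma if $f$ is randomized. ∎

### 4.2 Proof of Theorem 1: Upper Bound for Arbitrary Estimators

For all upper bounds it suffices to treat finite $\Omega$ and to allow an additive error $\epsilon>0$. To see this, consider finite sets $\Omega'\subset\Omega$ on which every output is possible. Their minimax risks are at most $V_\phi$. A bound $\gamma+\epsilon$ for finite models thus shows that the closed conditions

$$r_\phi(x,f)\le(\gamma+\epsilon)V_\phi\qquad(x\in\Omega',\ \phi\in\Phi),$$

indexed by $(\Omega',\epsilon)$, have the finite intersection property. Compactness of $(\operatorname{conv}\Omega)^{\mathcal Y}$, or of $\mathcal C$, then gives an estimator of price at most $\gamma$.

So let $\Omega$ be finite. Let $\Omega_y$ be the support of $P(y|\cdot)$ and $T_y$ the span of $\Omega_y-\Omega_y$. We always take $f(y)\in\operatorname{conv}\Omega_y$. Outputs with $|\Omega_y|=1$ then have $u_y\equiv0$ and can be ignored.

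For a positive prior $\lambda$ and $f\in A:=\prod_y\operatorname{conv}\Omega_y$, define

$$\Sigma_y:=\sum_x\lambda_xu_y(x)u_y(x)^{\mathsf T},\qquad\langle u,v\rangle_y:=u^{\mathsf T}\Sigma_y^{-1}v,\qquad s_y(x):=\langle u_y(x),u_y(x)\rangle_y^{1/2}.$$

The inverse is taken on the fixed space $T_y$, where $\Sigma_y$ is positive definite. These quantities are continuous in $(\lambda,f)$, and $\sum_x\lambda_xs_y(x)^2=\dim T_y\le n$. Apply Lemma 3 with

$$G_x=\sum_ys_y(x)^2-nN,\qquad\Theta_y=\frac{\sum_x\lambda_xs_y(x)P(y|x)\,x}{\sum_x\lambda_xs_y(x)P(y|x)}.$$

We obtain $\lambda$ and $f$ such that, for all $y$ and $x$ respectively,

$$\sum_{x'}\lambda_{x'}s_y(x')u_y(x')=0,\qquad\sum_ys_y(x)^2\le nN+\epsilon. \tag{2}$$

Fix $x$ and put

$$k_y(x'):=s_y(x)s_y(x')-\langle u_y(x),u_y(x')\rangle_y\ \ge0.$$

The first identity in (2) and the definition of $\Sigma_y$ give

$$\sum_{x'}\lambda_{x'}k_y(x')u_y(x')=-u_y(x),\qquad\sum_{x'}\lambda_{x'}k_y(x')^2=(\dim T_y+1)\,s_y(x)^2.$$

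Thus the measure $k_y\lambda$ balances $x$ at $y$. All these measures are dominated by $\mu:=(\max_yk_y)\lambda$, and the Cauchy–Schwarz inequality gives

$$|\mu|^2\le\sum_y\sum_{x'}\lambda_{x'}k_y(x')^2\le(n+1)(nN+\epsilon).$$

Lemma 2 now yields $\Gamma(n,N)\le1+\sqrt{n(n+1)N}$.

### 4.3 Proof of Theorem 1: Upper Bound for Conditional Means

Let $\lambda$ be positive and take $f=f_\lambda$, so that $\sum_x\lambda_xu_y(x)=0$. Let $\tau_y(x)$ be the least mass of a measure that balances $x$ at $y$. This is the gauge of $\operatorname{conv}u_y(\Omega)$ at $-u_y(x)$. That polytope contains $0$ in its interior relative to $T_y$, so $\tau_y(x)$ is finite and continuous in $\lambda$.

The extreme rays of the cone $\{\beta\ge0:\sum_x\beta_xu_y(x)=0\}$ have at most $n+1$ nonzero coordinates. Write $\lambda=\sum_t\beta^t$ with each $\beta^t$ on such a ray. The measure

$$\frac1{\lambda_x}\sum_{t:\ \beta^t_x>0}\beta^t|_{\Omega\setminus\{x\}}$$

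balances $x$ at $y$. Therefore

$$\sum_x\lambda_x\tau_y(x)\le\sum_t\bigl(|\operatorname{supp}\beta^t|-1\bigr)|\beta^t|\le n.$$

Lemma 3, with $A$ a single point and $G_x=\sum_y\tau_y(x)-nN$, gives a prior with $\sum_y\tau_y(x)\le nN+\epsilon$ for all $x$. Taking $\mu$ in Lemma 2 to be the sum of the lightest balancing measures proves $\Gamma_{\mathcal C}(n,N)\le nN+1$.

### 4.4 Proof of Theorem 1: Lower Bound for Arbitrary Estimators

Put $m:=n+1$ and identify $\mathbb R^n$ with the hyperplane $\{z\in\mathbb R^m:\sum_kz_k=1\}$. Let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^m$.

We build a model in which each informative output confuses $m$ parameter points. The estimate at that output decides how those points share the loss. The outputs live at separate scales, so a divergence can penalize any chosen collection of them and essentially ignore the rest.

Let $I$ be a set of $M$ words of length $D$ over $\{0,\dots,n\}$. A *block* with prefix $p$ is a set of $m$ words of $I$, one beginning with $pk$ for each letter $k$.

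**Lemma 5.** *Given $B\ge1$ blocks, let $E$ be the set of unordered pairs of words that lie in a common block. Then $\Gamma(n,B+M)\ge1+2|E|/M$.*

*Proof.* Suppose that $\Gamma(n,B+M)<\gamma<1+2|E|/M$. In particular $\gamma<M$.

*The model.* Number the blocks $y=1,\dots,B$. If $y$ has prefix $p$, denote its word beginning with $pk$ by $s(y,k)$. Fix $\rho\ge4M^2B$ and put $w_{y,0}=\rho^y$, $w_{y,1}=\rho^{-y}$, and $w_{y,k}=1$ for $k\ge2$. Then

$$\min_kw_{y',k}/w_{y,k}\le1/\rho\qquad(y'\ne y). \tag{3}$$

For small $\delta>0$ let $S_k(z):=(1-\delta)e_k+\delta z$. The parameter points are $x_s:=S_{s_1}\circ\dots\circ S_{s_D}(e_0)$, $s\in I$. They are distinct. If the prefix $p$ of $y$ has length $d$, set

$$P(y|x_{s(y,k)}):=\kappa\delta^{-2d}w_{y,k},\qquad Z_y:=(S_{p_1}\circ\dots\circ S_{p_d})^{-1},$$

and set $P(y|x_s):=0$ for $s\notin y$. Choose $\kappa>0$ so small that these probabilities sum to less than one at every point. Each point puts its remaining probability on an output of its own, for $B+M$ outputs in all. As $\delta\to0$,

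$$Z_y(x_s)=\begin{cases}e_{s_{d+1}}+O(\delta),&s\text{ begins with }p,\\ \delta^{j-1-d}\bigl(e_{s_j}-e_{p_j}+O(\delta)\bigr),&s\text{ first differs from }p\text{ at position }j\le d.\end{cases} \tag{4}$$

Choose estimators $f^\delta$ of price at most $\gamma$. Along a sequence $\delta\to0$, the direction of each $Z_y(f^\delta(y))$ converges to a unit vector $\zeta_y$. Its coordinate sum is nonnegative, so some coordinate is positive. Define $\sigma_y(s(y,k)):=\zeta_{y,k}/w_{y,k}$.

*Claim.* Let $c:y\to(0,2M]$ be such that the product $c\sigma_y$ is minimal at the word $s\in y$. For every $\eta>0$ and all small $\delta$ in the sequence, there is a polyhedral $\psi$ such that, for all priors $\pi$,

$$r_\psi(x_s,f^\delta)\ge c(s)-\eta,\qquad U_\psi(\pi)\le\min_{t\in y}c(t)\pi_{x_t}+\frac{2MB}\rho+\eta. \tag{5}$$

To prove this, write $s=s(y,k)$ and $c_l=c(s(y,l))$. Consider the linear forms $L_l(z)=-c_lz_l/w_{y,l}$ on $\mathbb R^m$ and their maximum $\Psi$. The form $L_k$ is maximal at $\zeta_y$, and

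$$(\Psi-L_l)(e_j)=\mathbf 1\{j=l\}\,c_l/w_{y,l}. \tag{6}$$

Add a small positive multiple of $\langle\zeta_y,\cdot\rangle$ to $L_k$, and then perturb all the forms generically by still less. Now $L_k$ is the only maximal form at $\zeta_y$. There is also only one maximal form at each $e_j$ and at each $e_j-e_{j'}$ with $j\ne j'$. Identity (6) holds up to an arbitrarily small error, independent of $\delta$.

Put $\psi:=\kappa^{-1}\delta^{2d}\Psi\circ Z_y$. For small $\delta$, piece $k$ is the only maximal piece at $f^\delta(y)$, so (4) and (6) give the first inequality in (5).

For the second inequality, the $M$ private outputs contribute zero. Consider a block $y'$ with prefix $p'$ of length $d'$.

- If $p'=p$, it contributes $\min_lc_l\pi_{x_{s(y',l)}}w_{y',l}/w_{y,l}$, up to an arbitrarily small error. For $y'=y$ this is the minimum in (5). For $y'\neq y$ it is at most $2M/\rho$ by (3).
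- If $p'$ is a proper prefix of $p$, then $Z_y(x_t)=O(\delta^{d'-d})$ for all $t\in y'$. The contribution is $O(\delta^{2d-2d'}\delta^{d'-d})=O(\delta)$.
- Otherwise, by (4), the vectors $Z_y(x_t)$, $t\in y'$, have a common limiting direction, that of some $e_j$ or $e_j-e_{j'}$. One piece is then maximal at all of them, and the contribution is zero.

This proves the claim.

*Each $\sigma_y$ is positive, with ratios at most $2M$.* Otherwise $\min\sigma_y\le\max\sigma_y/(2M)$. Take $c=1/(2M)$ at one maximizer and $c=1$ elsewhere, and let $s$ be a minimizer of $\sigma_y$. The claim and Lemma 4 give

$$1\le\gamma\Bigl(\frac1{2M}+\frac{2MB}\rho\Bigr)\le\frac\gamma M,$$

which is false.

*Averaging over pairs.* For each $\{s,t\}\in E$ choose one block $y$ containing it, and put $\tau_{st}:=\sigma_y(t)/\sigma_y(s)$. Since $\tau_{st}+\tau_{ts}\ge2$, some word $s$ satisfies

$$T:=\sum_{t:\ \{s,t\}\in E}\tau_{st}\ge2|E|/M.$$

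For each neighbor $t$ of $s$, apply the claim to the chosen block with $c(\cdot)=\sigma_y(t)/\sigma_y(\cdot)$. Here $c(s)=\tau_{st}$ and $c(t)=1$. Moreover,

$$\sum_t\min(\tau_{st}\pi_{x_s},\pi_{x_t})\le\min(T\pi_{x_s},1-\pi_{x_s})\le\frac T{1+T}.$$

Lemma 4 therefore gives $T\le\gamma\bigl(T/(1+T)+2M^2B/\rho\bigr)$. Divide by $T$, use $T\ge2|E|/M$, and let $\rho\to\infty$. This yields $\gamma\ge1+2|E|/M$, a contradiction. ∎

It remains to cover almost all pairs by few blocks. Fix $h\ge1$ and let $K\ge m$. Let $I$ consist of all words of length $h$, each followed by one of $K$ distinct suffixes of equal length. Then $M=m^hK$.

For each prefix $p$ of length $d<h$, let $q$ be the least prime that is at least $M/m^{d+1}$. Choose surjections $\chi_k$ from $\mathbb Z_q$ onto the words beginning with $pk$, and take the $q^2$ blocks

$$\{\chi_k(a+kb):0\le k\le n\},\qquad a,b\in\mathbb Z_q.$$

Since $q>n$, any two of the values $a+kb$ can be prescribed. So every pair of words that differ within the first $h$ positions is covered, and $2|E|/M=M-K$. As $K\to\infty$, the prime number theorem gives

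$$B+M\le(1+o(1))\sum_{d\ge0}m^d\frac{M^2}{m^{2d+2}}=(1+o(1))\frac{M^2}{n(n+1)}.$$

Consecutive values of $M$ have ratio tending to one. Lemma 5 and monotonicity in $N$ thus give

$$\liminf_{N\to\infty}\frac{\Gamma(n,N)}{\sqrt{n(n+1)N}}\ge1-m^{-h}.$$

Letting $h\to\infty$ completes the first part of the theorem.

**Remark 2.** For $n=1$ every pair of words is a block, so $\Gamma(1,M(M+1)/2)\ge M$. Hence $\sqrt{2N}-\tfrac32\le\Gamma(1,N)\le\sqrt{2N}+1$ for every $N$.

### 4.5 Proof of Theorem 1: Lower Bound for Conditional Means

If $N=1$, take $\Omega=\{e_0,\dots,e_n\}$. Some coordinate $z_k$ of the estimate is at most $1/m$. For $1/m<t<1$, the function $\psi=(z_k-t)_+$ has risk $1-t$ at $e_k$, while $U_\psi\le t(1-t)$. By Lemma 4, every estimator has price at least $n+1$.

Now let $n,N\ge2$ and $M:=nN$. Take $N$ disjoint closed caps $\{g_y\le0\}$ of the unit sphere in $\mathbb R^n$, with each $g_y$ affine. On the rim of cap $y$ choose a set $F_y$ of $n$ affinely independent points. Put $\Omega:=\bigcup_yF_y$, so that $g_y=0$ on $F_y$ and $g_y>0$ on $\Omega\setminus F_y$. For small $\epsilon>0$ set

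$$P(y|x):=\epsilon/g_y(x)\qquad(x\notin F_y).$$

Each $x\in F_y$ puts its remaining probability, which is $1-O(\epsilon)$, on output $y$.

Fix $x\in F_y$. For $v\in F_y$, choose an affine function $z_v$ that equals $1$ at $v$ and $0$ on the rest of $F_y$. By adding multiples of $g_y$, arrange that on $\Omega\setminus F_y$ we have $z_x\le-1$ and $z_v\ge0$ for $v\ne x$. Let $\psi_x$ have the pieces

$$L_v:=-z_v\quad(v\in F_y),\qquad L_*:=-\frac{g_y}{\epsilon(M-n)}.$$

Then $\psi_x=0$ on $F_y$, and $\psi_x-L_x$ restricted to $\Omega$ is the indicator of $x$. Outputs other than $y$ therefore contribute $O(\epsilon)$ to $U_{\psi_x}$. Evaluating the pieces at output $y$ gives

$$U_{\psi_x}(\pi)\le\min\Bigl\{\min_{v\in F_y}\pi_v,\ \frac{\pi(\Omega\setminus F_y)}{M-n}\Bigr\}+O(\epsilon)\le\frac1M+O(\epsilon). \tag{7}$$

Let $\pi$ be any prior. Choose $y$ with $\pi(F_y)\le1/N$, and then $x\in F_y$ minimizing $\alpha:=\pi_xP(y|x)$. Thus $\alpha\le1/M$. Let $p\le1$ be the probability of output $y$. For affine $L$ we have $pL(f_\pi(y))=\sum_v\pi_vP(y|v)L(v)$. The pieces of $\psi_x$ consequently satisfy

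$$pL_x(f_\pi(y))\ge-\alpha+c\epsilon,\qquad pL_v(f_\pi(y))\le-\alpha\quad(v\ne x),\qquad pL_*(f_\pi(y))\le-\frac1M\le-\alpha,$$

where $c:=1/(2\max_{y,v}g_y(v))$.

Hence, for some $y$ and $x\in F_y$, the piece $L_x$ exceeds all others at $f_\pi(y)$ by at least $c\epsilon$. This is a finite union of closed conditions on the estimator, so it holds for every $f\in\mathcal C$. It implies $r_{\psi_x}(x,f)\ge1-O(\epsilon)$. Lemma 4 and (7) give $\gamma(f)\ge M-O(\epsilon)$ uniformly on $\mathcal C$. This completes the proof of Theorem 1. ∎

### 4.6 Proof of Corollary 1

In the model of Section 4.5 with $\epsilon$ small, an estimator $f$ of price at most $\gamma$ lies outside $\mathcal C$. Fix $\phi\in\Phi$. Lemma 1 with $b=r_\phi(\cdot,f)$ gives $g\in\mathcal C$, necessarily different from $f$, whose risk is nowhere larger.

The range of $\nabla\phi$ is an open convex set on which the conjugate $\phi^*$ is strictly convex, and $\nabla\phi$ is injective (Rockafellar, 1970, Theorem 26.5). Define $h$ by $\nabla\phi(h(y))=\frac12\bigl(\nabla\phi(f(y))+\nabla\phi(g(y))\bigr)$. Since

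$$\ell_\phi(x,a)=\phi(x)+\phi^*(\nabla\phi(a))-\langle x,\nabla\phi(a)\rangle,$$

we get $r_\phi(x,h)\le r_\phi(x,f)$ for all $x$. The inequality is strict whenever $x$ can produce an output at which $f$ and $g$ differ. ∎

## 5 EXAMPLE: THE BINOMIAL MODEL

The extremal models above have likelihoods of very different magnitudes, and a regular model can be much cheaper. Consider

$$P(y|x)=\binom Tyx^y(1-x)^{T-y},\qquad x\in[0,1],\quad y\in\{0,\dots,T\},$$

whose least favorable priors under squared error are computed by Dytso et al. (2022). Theorem 1 guarantees a price of $O(\sqrt T)$. Choosing the measure in Lemma 2 directly removes the dependence on $T$.

**Proposition 3.** *There is an absolute constant $C$ such that Laplace's rule $f(y)=(y+1)/(T+2)$ has price at most $C$ for every $T\ge1$.*

## 6 CONCLUSION

Serving all Bregman divergences with one estimator costs a factor asymptotic to $\sqrt{n(n+1)N}$ in the worst model. Serving them with one prior costs about $nN$, or $N/\ln4$ for a scalar parameter. Admissibility under even one divergence can therefore conflict with the best simultaneous guarantee. We have not determined the exact constant for randomized estimators, and the fixed-point argument does not provide an efficient algorithm.

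# Supplementary Material

## A PROOF OF PROPOSITION 1

### A.1 Upper Bound

As in Section 4.3, let $\Omega$ be finite, $\lambda$ positive and $f=f_\lambda$, and ignore outputs with $u_y\equiv0$. Put

$$q_x:=\max\bigl\{\lambda((-\infty,x)),\ \lambda((x,\infty)),\ \tfrac12\bigr\}.$$

For $t$ between $\lambda((-\infty,x))$ and $\lambda((-\infty,x])$ we have $q_x\le\max(t,1-t)$. Therefore

$$\sum_x\frac{\lambda_x}{q_x}\ge\int_0^1\frac{dt}{\max(t,1-t)}=\ln4. \tag{8}$$

Rescale $u_y$ to a function $v_y$ whose positive and negative parts both have $\lambda$-integral one. Suppose that $v_y(x)\ne0$. Let $O$ be the set on which $v_y$ has the opposite sign, and let $H:=\max_O|v_y|$. Since $O$ lies on one side of $x$, we have $\lambda(O)\le q_x$.

Two measures integrate $v_y$ to $-\operatorname{sign}v_y(x)$: the restriction $\lambda|_O$, and a mass $1/H$ at a maximizer of $|v_y|$ on $O$. Let $\nu'$ be the lighter one. Then

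$$\min(|v_y(x)|,4)\,\lambda|_O+(|v_y(x)|-4)_+\,\nu'$$

balances $x$ at $y$. The first term is at most $4\lambda$, and the second has mass at most

$$\tau_y(x):=(|v_y(x)|-4)_+\min(q_x,1/H).$$

Set $\tau_y(x)=0$ if $v_y(x)=0$. Then $\tau_y(x)$ is continuous in $\lambda$, and Lemma 2 bounds the price by $5+\max_x\sum_y\tau_y(x)$.

We claim that $\sum_x\lambda_x\tau_y(x)/q_x\le1$. If the values with $|v_y|>4$ all have one sign, this follows from $\tau_y(x)/q_x\le|v_y(x)|$. If both signs occur, then $H>4$ for every $x$, so $\tau_y(x)/q_x\le|v_y(x)|/2$, and the claim follows again.

By the claim and (8), Lemma 3 applies to $G_x=\bigl(\sum_y\tau_y(x)-N/\ln4\bigr)/q_x$. It gives a prior with $\sum_y\tau_y(x)\le N/\ln4+\epsilon$ for all $x$.

### A.2 Lower Bound

Assume $N\ge2$ and put $K:=\lfloor N/2\rfloor$. For small $\epsilon>0$ let $\delta:=\epsilon^K$ and $\epsilon_i:=\epsilon^{2K+1-i}$. The parameter points are $x_i:=i\delta$, $1\le i\le K$, and their mirror images $1-x_i$.

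Output $i$ has probability $\epsilon_i/(x-x_i)\le\epsilon$ at each point $x>x_i$, and probability zero at each $x<x_i$. A further $K$ outputs are defined by reflection. The point $x_i$ puts its remaining probability on output $i$, and its mirror image does the same on the reflected output.

Fix $0<t<1/(2^{1/K}-1)$ and let $h_i(x):=t-(x-x_i)/\epsilon_i$. For small $\epsilon$ this is negative at all parameter points $x>x_i$. For $\psi=(h_i)_+$, the outputs contribute to $U_\psi(\pi)$ as follows:

- Output $i$ contributes at most $\min(t\pi_{x_i},1-\pi_{x_i})\le t/(1+t)$.
- An output $j>i$ contributes zero.
- An output $j<i$ contributes at most $\epsilon_j/\epsilon_i\le\epsilon$, using the piece $h_i$.
- A reflected output contributes at most $2\epsilon_K(t+K\delta/\epsilon_1)=O(\epsilon)$, using the piece $0$.

Let $\pi$ be a prior. By symmetry, assume that the mirror points have total mass at least $1/2$. Put $Q_0:=1$ and $Q_i:=\pi((x_i,\infty))$. Since $Q_K\ge1/2$, some $i$ has $Q_{i-1}\le2^{1/K}Q_i$, that is, $\pi_{x_i}\le(2^{1/K}-1)Q_i$. If $p$ is the probability of output $i$, then for small $\epsilon$,

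$$p\,h_i(f_\pi(i))\le t\pi_{x_i}-Q_i+t\epsilon\le-c,$$

where $c>0$ depends only on $t$ and $K$.

Taking limits, every $f\in\mathcal C$ satisfies $h_i(f(i))\le-c$ for some $i$, or the reflected condition. In the first case $r_\psi(x_i,f)\ge t-O(\epsilon)$, and the second is symmetric. Lemma 4 with $\epsilon\to0$ gives $\Gamma_{\mathcal C}(1,N)\ge1+t$. Hence

$$\Gamma_{\mathcal C}(1,N)\ge\frac1{1-2^{-1/K}}\ge\frac K{\ln2}\ge\frac{N-1}{\ln4}.\qquad∎$$

## B PROOF OF PROPOSITION 2

Use the coordinates of Section 4.4. Put $\Delta:=\operatorname{conv}\{e_0,\dots,e_n\}$ and $K:=\lfloor\sqrt{N-2}\rfloor$. Choose distinct points $x_{k,a}\in\Delta$ within distance $\delta$ of $e_k$, for $0\le k\le n$ and $1\le a\le K$.

Number the pairs $(a,b)\in\{1,\dots,K\}^2$ by $y=1,\dots,K^2$. The support of output $y$ consists of $x_{k,a}$ for even $k$ and $x_{k,b}$ for odd $k$. These points have likelihoods $w_{y,k}:=\kappa\rho^{(-1)^ky}$, where $\rho$ is large and $\kappa=\kappa(\rho)$ is small. Each point puts its remaining probability on one of two further outputs, according to the parity of $k$.

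An estimator of finite price lies in $\Delta$ almost surely. Indeed, for $\phi=\operatorname{dist}(\cdot,\Delta)^2+\eta\|\cdot\|^2$ we have $V_\phi=O(\eta)$, while $\ell_\phi(x,z)\ge\operatorname{dist}(z,\Delta)^2$ for $x\in\Delta$.

Let $m_k$ be the number of indices with the same parity as $k$, and put

$$h_{y,k}(z):=\frac{m_k}2\frac{z_k}{w_{y,k}}-\sum_{l\not\equiv k\ (\mathrm{mod}\ 2)}\frac{z_l}{w_{y,l}},\qquad\psi_{y,k}:=(h_{y,k})_+.$$

Given $z\in\Delta$, choose the parity class with the smaller sum of $z_k/w_{y,k}$. By Markov's inequality, $h_{y,k}(z)<0$ for at least half of its indices. Consequently,

$$\sum_k\frac{m_k}2\mathbf 1\{h_{y,k}(z)<0\}\ge\frac{\lfloor m/2\rfloor^2}4.$$

Take $z=f(y)$, average over the randomization, and sum over $y$. As there are $mK$ points, some $x=x_{k,a}$ satisfies

$$\sum_{y\le K^2:\ P(y|x)>0}r_{\psi_{y,k}}(x,f)\ge\frac{K\lfloor m/2\rfloor^2}{4m}-O(\delta)\ge\frac{nK}{24}-O(\delta).$$

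We next bound $U_{\psi_{y,k}}$ up to errors $O(\delta)$. The two further outputs contribute zero, since $h_{y,k}$ does not change sign on the vertices of either parity class. Any other output $y'\ne y$ contributes at most $m/\rho$, since $w_{y',l}/w_{y,l}\le1/\rho$ on one parity class. Output $y$ contributes at most the prior mass of its support points of parity opposite to $k$.

These last sets are disjoint for the different outputs $y\le K^2$ that $x$ can produce. The sum of $U_{\psi_{y,k}}$ over those outputs is therefore at most $1+mK^3/\rho+O(\delta)$. Choose $\rho$ large and then $\delta$ small, and apply Lemma 4. ∎

## C PROOF OF PROPOSITION 3

Put $M:=T+2$, $\theta(x):=\arcsin\sqrt x$ and $d(x,x'):=\sqrt M\,|\theta(x)-\theta(x')|$. Fix $x$, and let $\mu$ have density

$$C_2\sqrt{\frac M{x'(1-x')}}\ \exp\Bigl(-\tfrac12\bigl(d(x,x')-1\bigr)_+^2\Bigr),\qquad0<x'<1,$$

where $C_2$ is an absolute constant chosen below. Changing variables gives $|\mu|\le2C_2(2+\sqrt{2\pi})$. We verify the hypothesis of Lemma 2.

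Fix $y$ and put $a:=(y+1)/M$. The case $x=a$ is trivial, so by symmetry assume $x<a$. The function $u_y$ is a positive multiple of $-F'$, where

$$F(t):=\alpha^{2Ma}\beta^{2M(1-a)},\qquad\alpha:=\sqrt{t/a},\qquad\beta:=\sqrt{(1-t)/(1-a)}.$$

We have $a\alpha+(1-a)\beta=\cos(\theta(a)-\theta(t))\le1-d(a,t)^2/(3M)$. Using $s\le e^{s-1}$ and $Ma\ge1$, we obtain

$$F(t)\le e^{-2d(a,t)^2/3},\qquad\frac at\,F(t)\le e^{2-2d(a,t)^2/3}. \tag{9}$$

Next, $F'(x)=M(a-x)F(x)/(x(1-x))$, and

$$a-x=\sin(\theta(a)-\theta(x))\sin(\theta(a)+\theta(x))\le2d(a,x)\sqrt{a(1-x)/M}.$$

Together with the second bound in (9), this gives

$$0\le F'(x)\le C_1\sqrt{\frac M{a(1-a)}}\ e^{-d(a,x)^2/2}$$

for an absolute constant $C_1$. The case $x=0$ follows by continuity.

On $(a,1)$ the function $-F'$ is a probability density. By the first bound in (9), it gives mass at least $1-e^{-2/3}$ to $\{x':d(a,x')\le1\}$. On that set $(d(x,x')-1)_+\le d(a,x)$ and, since $a(1-a)\ge1/(2M)$,

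$$\sqrt{x'(1-x')}\le\sqrt{a(1-a)}+M^{-1/2}\le3\sqrt{a(1-a)}.$$

With $C_2:=3C_1/(1-e^{-2/3})$ we conclude that $\int_a^1(-F')\,d\mu\ge F'(x)$. Hence $\mu|_{(a,1)}$, multiplied by a suitable factor in $[0,1]$, balances $x$ at $y$. Lemma 2 completes the proof. ∎
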